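# Exact Rate-Penalties for Secure Broadcasting With Side-Information Over Symmetric Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-user broadcast channel with mutually confidential messages and noncausal side-information at the transmitter. Nagananda, Murthy and Kishore proposed a rate region for this channel that charges one penalty for the state and another for confidentiality. We examine how far these penalties can be reduced when the links are symmetric under a finite abelian group and the state includes an additive interference.

If the relative interference between the links is uniform and independent of the rest of the state, confidentiality is free: the whole capacity region without secrecy is achieved with perfect secrecy by deterministic encoders. If the interference is the only state and both links have linearly independent rows, uniformity is also necessary.

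For binary inputs, with uniform interference in random slots whose positions all terminals know, we give single-letter formulas for the weak-secrecy and perfect-secrecy capacity regions. One link must be a degraded version of the other, unless every slot suffers interference. In the weak-secrecy sum capacity the two penalties combine as a maximum rather than a sum. On this binary family the secrecy capacity region lies within twice the proposed region, and erasure links attain the factor two.

## I. Introduction

A transmitter that knows an interference in advance can code against it [2]. When two receivers see different interferences, one input has to serve both, and cancelling the interference on one link leaves it in place on the other. This usually lowers the achievable rates.

Confidentiality also has a cost. To hide each message from the other receiver, the standard code fills part of each codebook with dummy messages chosen by a stochastic encoder [3]. Nagananda, Murthy and Kishore [1] combined the two settings. Their sum-rate bound subtracts both penalties, and they argued that the resulting region is strictly smaller than the regions obtained when either constraint is relaxed. This leaves open which penalties are forced by the channel and which come from the code.

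### A. Our contribution

We address this question for symmetric links with additive interference.

1. *The confidentiality penalty can vanish.* Suppose the relative interference is uniform and independent of any other state. Then arbitrary reliable codes can be replaced, at no loss of rate, by codes with exactly zero leakage and no encoder randomness. If there is no other state and the links have linearly independent rows, every nonuniform interference forces a penalty (Theorem 3.1).
2. *Both penalties can be computed.* Consider binary-input symmetric links on which uniform interference is present in a publicly known random fraction $\theta$ of the slots. We determine the weak-secrecy and perfect-secrecy capacity regions. The result covers all pairs of links of positive capacity when $\theta=1$, and the degraded pairs when $\theta<1$ (Theorem 3.2).
3. *On this binary family, the region of [1] can be improved by a factor of two and no more* (Proposition 3.4).

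The converse lets the two receivers cooperate. This loses nothing, because any deterministic response to one bit of interference makes one of the two link inputs constant.

### B. Related work

Outer bounds for the model of [1] appear in [4], and [5] gives an inner bound for a variant in which the receivers know part of the state. With a single confidential message, the lower bound of Chen and Han Vinck [6] already has a maximum of two penalties. That bound was improved in [7], [8], where several special cases are solved. These works do not determine the trade-off between two confidential messages.

Without secrecy, Steinberg and Shamai [9] extended Marton's region to channels with state. Marton's region is not optimal in general [10], so Theorem 3.1 is proved for arbitrary codes and does not rely on an inner bound.

The closest capacity result is that of Lapidoth and Wang [11]. They solved the semideterministic case without secrecy, including a binary example with one noiseless link. Their general outer bound reveals the state to one receiver, and it can be loose when both links are noisy (Note 3.5). Khisti, Erez, Lapidoth and Wornell [12] found the common-message capacity of noiseless binary links with two interferences.

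Several of our tools are known. Translating one fixed precoding strategy by the codeword is the idea behind lattice strategies and nested linear codes [13], [14]. We use Cohen's argument for linear covering codes [15] and Wyner's wiretap code [16]. A source description takes the place of the dummy message, as in [17]. The converse combines Sato's cooperation argument [18] with that of [2]; the joint law of the two outputs is also exploited in [12]. The connection between perfect secrecy and the rank of a channel is familiar from work on perfect privacy [19].

Section II defines the channels, Section III states and discusses the results, and Section IV concludes. The proofs are in the appendices.

## II. System Model & Preliminaries

All alphabets are finite, logarithms are to base 2, and boldface letters denote sequences. We write $h$ for the binary entropy function, $a*b=a(1-b)+b(1-a)$ and $\bar\theta=1-\theta$. The index $t\in\{1,2\}$ refers to a receiver.

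The input $X$ lies in a finite abelian group $G$. The state is an i.i.d. sequence of pairs $(W,S)$ with $W\in G$. The inputs of the two links are
$$X_1=X,\qquad X_2=X+W,$$
and receiver $t$ observes the output $Y_t$ of a memoryless link $P_t(y|x_t,s)$. If both links suffer interference, the sender can cancel the first, and $W$ is then the difference of the two. The links are *symmetric*, meaning that $G$ acts on each output alphabet so that
$$P_t(g\cdot y\,|\,x+g,s)=P_t(y|x,s).\tag{1}$$
Additive noise of any law is an example. The extra state $S$ may describe fading, and it may or may not be included in the outputs.

The messages $M_1,M_2$ are uniform and independent of each other and of the state. An encoder of length $N$, possibly stochastic, maps $(M_1,M_2,\mathbf W,\mathbf S)$ to $\mathbf X$. Receiver $t$ must decode $M_t$ with error probability tending to zero. We consider the closures of three sets of achievable rate pairs:

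- $\mathfrak C_0$, with no secrecy constraint;
- $\mathfrak C_{\rm w}$, with the weak secrecy of [1], that is, $I(M_1;\mathbf Y_2)+I(M_2;\mathbf Y_1)=o(N)$;
- $\mathfrak C_{\rm p}$, with perfect secrecy, meaning that the law of $\mathbf Y_t$ given $(m_1,m_2)$ depends only on $m_t$.

Thus $\mathfrak C_{\rm p}\subseteq\mathfrak C_{\rm w}\subseteq\mathfrak C_0$. These regions depend only on the two marginal links, so in a converse we may couple the outputs as we wish.

**The binary burst channel.** Let $G=\mathbb Z_2$ and $S\sim\mathrm{Bern}(\theta)$. In an *interfered* slot ($S=1$) the bit $W$ is uniform, and in a *clean* slot ($S=0$) it is zero. Receiver $t$ observes $S$ and the output of a binary-input symmetric link $P_t(y|x_t)$ that does not depend on $S$.

Let $f_t(\beta)$ be the mutual information across this link for a $\mathrm{Bern}(\beta)$ input. This function is concave and symmetric about $1/2$, and the link capacity is $C_t=f_t(1/2)$. Let $\mathcal K$ be the convex hull of the triples
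$$\big(C_1-f_1(\beta),\;C_2,\;1-h(\beta)\big),\qquad\big(C_1,\;C_2-f_2(\beta),\;1-h(\beta)\big),\qquad 0\le\beta\le\tfrac12 .\tag{2}$$
We call these the generators of type 1 and type 2. The set $\mathcal K$ is compact.

## III. Main Results & Discussion

### A. Capacity regions

**Theorem 3.1.** Let the links satisfy (1).

(a) If $W$ is uniform and independent of $S$, then $\mathfrak C_{\rm p}=\mathfrak C_{\rm w}=\mathfrak C_0$. Deterministic encoders achieve this region with perfect secrecy.

(b) Suppose that $S$ is constant and that, for each $t$, the laws $P_t(\cdot|x)$, $x\in G$, are linearly independent. If $W$ is not uniform, then $\mathfrak C_{\rm w}\ne\mathfrak C_0$.

**Theorem 3.2.** Consider a binary burst channel with $C_1\ge C_2>0$. Assume that $\theta=1$ or that $P_2$ is a degraded version of $P_1$. Let $\mathfrak R(\sigma)$ be the set of nonnegative pairs that satisfy
$$\begin{aligned}R_1&\le\theta b_1+\bar\theta\sigma,\\ R_2&\le\theta b_2,\\ R_1+R_2&\le\theta(b_1+b_2-c)+\bar\theta C_1\end{aligned}\tag{3}$$
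for some $(b_1,b_2,c)\in\mathcal K$. Then
$$\mathfrak C_{\rm w}=\mathfrak R(C_1-C_2),\qquad\mathfrak C_{\rm p}=\mathfrak R(0).$$
Deterministic encoders suffice for $\mathfrak C_{\rm p}$.

Appendix A proves Theorem 3.1. Appendices B and C prove Theorem 3.2.

### B. Discussion

By (3), the weak-secrecy sum capacity is
$$\max_{(b_1,b_2,c)\in\mathcal K}\Big[\theta(b_1+b_2)+\bar\theta C_1-\max\{\theta c,\ \bar\theta C_2\}\Big].$$
Here $\theta c$ is the rate spent on describing the interference, and $\bar\theta C_2$ is the rate spent on confusing receiver 2. Only the larger is paid, because the description also serves as the dummy message.

For $\theta=1$ the region has a simpler form.

**Corollary 3.3.** Let $\theta=1$ and $C_1\ge C_2>0$. Then $\mathfrak C_{\rm p}=\mathfrak C_{\rm w}=\mathfrak C_0$ consists of the nonnegative pairs dominated by a point in the convex hull of $(0,C_2)$ and the curve
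$$\big(C_1-1+h(\beta),\ C_2-f_2(\beta)\big),\qquad0\le\beta\le\tfrac12 .$$
For binary symmetric links with crossover probabilities $p_1\le p_2<1/2$, the curve is
$$\big(h(\beta)-h(p_1),\ 1-h(\beta*p_2)\big).\tag{4}$$
For these links, time division is optimal if and only if $(1-2p_2)^2C_1\le C_2$. If $0<p_1<p_2$, the region is strictly smaller than the capacity region with neither interference nor secrecy.

We next compare with the region $\mathfrak R_{\rm in}$ of [1]. Write $\Lambda=(W,S)$. Take $U$ independent of $\Lambda$, and auxiliaries and input drawn from $p(v_1,v_2|\lambda,u)\,p(x|\lambda,v_1,v_2)$. The outputs follow the state-dependent channel law. Then $\mathfrak R_{\rm in}$ is the union of the sets
$$\begin{aligned}R_t\le{}&I(V_t;Y_t|U)-\max\{I(V_t;Y_{3-t}|U,V_{3-t}),\,I(V_t;\Lambda|U)\},\quad t=1,2,\\ R_1+R_2\le{}&\sum_{t}\big[I(V_t;Y_t|U)-I(V_t;Y_{3-t}|U,V_{3-t})\big]-I(V_1;V_2|U)-I(V_1,V_2;\Lambda|U).\end{aligned}\tag{5}$$

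**Proposition 3.4.** Every channel in Theorem 3.2 satisfies $\mathfrak C_{\rm w}\subseteq2\,\mathfrak R_{\rm in}$. Suppose that both links are erasure channels of capacity $C\in(0,1/2]$ and that $0<\theta\le C/(1+C)$. Then
$$\mathfrak C_{\rm p}=\mathfrak C_{\rm w}=[0,\theta C]^2,$$
while every pair in $\mathfrak R_{\rm in}$ has $R_1+R_2\le\theta C$.

Appendix D proves the corollary and the proposition.

**Note 3.5.** With neither interference nor secrecy, the boundary for binary symmetric links is $\big(h(\beta*p_1)-h(p_1),\,1-h(\beta*p_2)\big)$ [20]. Before convexification, the side-information penalty therefore replaces $h(\beta*p_1)$ by $h(\beta)$. It vanishes for $p_1=0$, in agreement with [11, Proposition 3]. Revealing $W$ to either receiver restores the interference-free region. Hence the outer bound of [11, Proposition 4] is not tight when $0<p_1<p_2<1/2$.

**Note 3.6.** It is remarked in [1] that weak secrecy can be upgraded to strong secrecy at no cost. Theorem 3.2 gives the cost of the further step to perfect secrecy. The largest $R_1$ falls by exactly $\bar\theta(C_1-C_2)$, and the two regions coincide if and only if this number is zero.

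**Note 3.7.** As printed, $\mathfrak R_{\rm in}$ is not an inner bound for every channel. Take a binary input with $Y_1=Y_2=X$ and no state. Choosing $V_1=V_2=X$ uniform puts $(1,0)$ in (5), although identical outputs allow no confidential communication. Our proofs do not use the theorem of [1].

## IV. Conclusions

On symmetric links, an independent uniform relative interference removes the confidentiality penalty and the need for a stochastic encoder. For binary burst channels that are degraded or always interfered, we found the weak-secrecy and perfect-secrecy capacity regions. We have no single-letter formula for larger groups, or for bursts whose positions the receivers do not know.

## Appendix A

This appendix proves Theorem 3.1. The first step splits the broadcast channel into two point-to-point channels.

**Lemma A.1.** Let $\mathbf W$ be uniform on $G^m$ and independent of $\mathbf S$. Let $\varphi$ map state sequences to $G^m$, and let $\tilde{\mathbf Y}_t$ be the outputs for the input $\varphi(\mathbf W,\mathbf S)$. Given $\mathbf u_1,\mathbf u_2\in G^m$, put $\tilde{\mathbf W}=\mathbf W+\mathbf u_1-\mathbf u_2$ and send
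$$\mathbf X=\mathbf u_1+\varphi(\tilde{\mathbf W},\mathbf S).\tag{6}$$
Then $(\tilde{\mathbf W},\mathbf Y_t)$ has the same law as $(\mathbf W,\mathbf u_t\cdot\tilde{\mathbf Y}_t)$. In particular, this law does not depend on $\mathbf u_{3-t}$.

*Proof.* The pair $(\tilde{\mathbf W},\mathbf S)$ has the law of $(\mathbf W,\mathbf S)$. Moreover,
$$\mathbf X_1=\mathbf u_1+\varphi(\tilde{\mathbf W},\mathbf S),\qquad\mathbf X_2=\mathbf u_2+\varphi(\tilde{\mathbf W},\mathbf S)+\tilde{\mathbf W}.$$
The claim follows from (1). ∎

*Proof of part (a).* Let $Q_t$ be the output law of link $t$ for a uniform input independent of $S$. If $\mathbf U_t$ is uniform in (6), then $\mathbf Y_t\sim Q_t^m$, and so
$$I(\mathbf U_t;\mathbf Y_t)=mH(Q_t)-H(\tilde{\mathbf Y}_t).$$
Apply (6) to successive blocks, and use an ordinary code on each memoryless channel $\mathbf u_t\to\mathbf Y_t$. The encoder is deterministic, and secrecy is perfect by Lemma A.1. Hence, for every $m$ and $\varphi$, such codes approach the rates
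$$H(Q_t)-\tfrac1mH(\tilde{\mathbf Y}_t),\qquad t=1,2.\tag{7}$$
Time sharing preserves both determinism and perfect secrecy.

Now take any reliable sequence of codes. Write the encoder of length $N$ as $\mathbf X=\varphi_J(\mathbf W,\mathbf S)$, where $J$ consists of the two messages and the encoder's private randomness. We may take $J$ finite, and it is independent of the state.

Let $\mathbf U$ be uniform on $G^N$ and independent of everything else. By (1), $\mathbf U\cdot\mathbf Y_t\sim Q_t^N$. Therefore
$$H(\mathbf Y_t)=H(\mathbf U\cdot\mathbf Y_t|\mathbf U)\le NH(Q_t).$$
Fano's inequality now gives
$$R_t\le H(Q_t)-\tfrac1NH(\mathbf Y_t|J)+o(1),\qquad t=1,2.$$
Up to $o(1)$, the pair of right-hand sides is the average over $j$ of the pairs (7) for $m=N$ and $\varphi=\varphi_j$. Time sharing and closure complete the proof. ∎

*Proof of part (b).* Let $C_1$ be the capacity of link 1, so that $(C_1,0)\in\mathfrak C_0$. Couple the outputs independently given $(X,W)$. For weakly secure codes,
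$$\begin{aligned}NR_1-o(N)&\le I(M_1;\mathbf Y_1|\mathbf Y_2)\le\sum_i\big[H(Y_{1i}|Y_{2i})-H(Y_{1i}|X_{1i})\big]\\&\le N\max_{p(x|w)}\big[I(X_1;Y_1)-I(Y_1;Y_2)\big].\end{aligned}$$
The maximum is attained and is at most $C_1$. Suppose that it equals $C_1$. Then a maximizer has $H(Y_1)=H(Q_1)$ and independent outputs.

The law $Q_1$ is the average of the translates of the law of $Y_1$. Strict concavity of entropy therefore gives $Y_1\sim Q_1$. Since $P_1$ is injective on distributions, $X_1$ is uniform. Since $P_1\otimes P_2$ is injective too, $X_1$ and $X_2$ are independent. Then $W=X_2-X_1$ is uniform, a contradiction. Hence $(C_1,0)\notin\mathfrak C_{\rm w}$. ∎

## Appendix B

This appendix proves the converse of Theorem 3.2. In interfered slots, couple the link outputs independently given $(X,W)$. In clean slots, generate the second output by degrading the first. There are no clean slots when $\theta=1$.

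**Lemma B.1.** In an interfered slot, let $V\to(X,W)\to(Y_1,Y_2)$ be a Markov chain. Then some $(b_1,b_2,c)\in\mathcal K$ satisfies
$$I(V;Y_t)\le b_t,\qquad I(V;Y_1,Y_2)\le b_1+b_2,\qquad I(V;W)=c.$$

*Proof.* Write $X$ as a function of $(V,\Omega,W)$, where $\Omega$ is finite and independent of $(V,W)$. Replace $V$ by $(V,\Omega)$. This preserves $I(V;W)$ and cannot decrease the other three quantities. We may thus assume that $X$ is a function of $(V,W)$.

Given $V=v$, the input is one of $0,\,1,\,W,\,W+1$. So one of $X_1,X_2$ is constant, and the other is $W$ plus a constant. It follows that
$$\big(C_1-I(X_1;Y_1|V=v),\ C_2-I(X_2;Y_2|V=v),\ 1-H(W|V=v)\big)$$
is one of the generators (2). Let $(b_1,b_2,c)$ be its average over $v$. Then $c=I(V;W)$ and
$$I(V;Y_t)=I(X_t;Y_t)-I(X_t;Y_t|V)\le b_t .$$
Since one link input is constant given $V$, the two outputs are conditionally independent given $V$. Hence $I(V;Y_1,Y_2)\le I(V;Y_1)+I(V;Y_2)$. ∎

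Fix a code and condition on $\mathbf S=\mathbf s$, a pattern with $n$ interfered slots. Let $\mathbf W$ and $\mathbf Y_t$ denote the interference and the link outputs in these slots, and let $\mathbf Z_t$ denote the link outputs in the clean slots. Under this conditioning, define
$$A_t=I(M_t;\mathbf Y_t,\mathbf Z_t),\qquad\ell_1=I(M_1;\mathbf Z_2),\qquad\ell_2=I(M_2;\mathbf Z_1).$$
Both receivers see $\mathbf S$, which is independent of the messages. Averaging over $\mathbf S$, Fano's inequality and weak secrecy give
$$NR_t\le\mathbb EA_t+o(N),\qquad\mathbb E\ell_t=o(N).\tag{8}$$

Put $M=(M_1,M_2)$, $T=(M,\mathbf Z_1)$ and $\mathbf Y=(\mathbf Y_1,\mathbf Y_2)$. For $1\le i\le n$, let
$$V_i=(T,\,Y_1^{i-1},\,Y_2^{i-1},\,W_{i+1}^n).$$
Lemma B.1 applies to $V_i$ and yields a triple $(b_{1i},b_{2i},c_i)$. The chain rule gives
$$I(T;\mathbf Y_t)\le\sum_iI(V_i;Y_{ti})\le\sum_ib_{ti}.\tag{9}$$
Telescoping $H(Y_1^i,Y_2^i,W_{i+1}^n|T)$ over $i$ gives
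$$H(\mathbf Y|T)-H(\mathbf W|T)=\sum_i\big[H(Y_{1i},Y_{2i}|V_i)-H(W_i|V_i)\big].$$
The $W_i$ are independent, and $H(\mathbf Y)\le\sum_iH(Y_{1i},Y_{2i})$. Therefore
$$I(T;\mathbf Y)-I(T;\mathbf W)\le\sum_i(b_{1i}+b_{2i}-c_i).\tag{10}$$

*Sum rate.* Since $M$ is independent of $\mathbf W$,
$$I(M;\mathbf Z_1)+I(T;\mathbf W)=I(M,\mathbf W;\mathbf Z_1)\le(N-n)C_1.$$
Independence of the messages, degradedness and (10) now give
$$\begin{aligned}A_1+A_2&\le I(M;\mathbf Z_1,\mathbf Y)\le I(M;\mathbf Z_1)+I(T;\mathbf Y)\\&\le(N-n)C_1+\sum_i(b_{1i}+b_{2i}-c_i).\end{aligned}\tag{11}$$

*Individual rates.* By (9) and degradedness,
$$A_1\le I(M_1;\mathbf Z_1)+\sum_ib_{1i},\qquad A_2\le I(M_2;\mathbf Z_1,\mathbf Y_2)\le\ell_2+\sum_ib_{2i}.\tag{12}$$
In a clean slot, $I(X;Z_1|Z_2)=f_1(\beta)-f_2(\beta)$ is concave and symmetric in the input bias $\beta$, so it is at most $C_1-C_2$. Hence
$$I(M_1;\mathbf Z_1)=\ell_1+I(M_1;\mathbf Z_1|\mathbf Z_2)\le\ell_1+(N-n)(C_1-C_2).\tag{13}$$

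Under perfect secrecy we can say more. Since $C_2>0$, the two rows of $P_2$ are linearly independent, so every tensor power of $P_2$ is injective. The law of $\mathbf Z_2$ given $(\mathbf s,m_1,m_2)$ does not depend on $m_1$. Neither, then, does the law of the clean inputs. In this case (13) is replaced by $I(M_1;\mathbf Z_1)=0$.

Finally, average (11)–(13) over $\mathbf S$ and use (8). We have $\mathbb En=\theta N$ and $\mathcal K$ is convex, so
$$\mathbb E\sum_i(b_{1i},b_{2i},c_i)=\theta N\,(b_1,b_2,c)\quad\text{for some }(b_1,b_2,c)\in\mathcal K.$$
Divide by $N$ and pass to a subsequence along which this triple converges. We obtain (3), with $\sigma=C_1-C_2$ for weak secrecy and $\sigma=0$ for perfect secrecy. ∎

## Appendix C

This appendix proves achievability in Theorem 3.2. Let $\sigma\in\{0,C_1-C_2\}$ and $\rho=C_1-\sigma>0$. Fix a rate pair and a triple that satisfy (3).

The slacks in the first two inequalities of (3) are nonnegative, and by the third they sum to at least $\theta c-\bar\theta\rho$. We can therefore split $c=c_0+c_1+c_2$ into nonnegative parts with
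$$\theta c_0\le\bar\theta\rho,\qquad R_1\le\theta(b_1-c_1)+\bar\theta\sigma,\qquad R_2\le\theta(b_2-c_2).\tag{14}$$

*Step 1: covering the interference.* Write $(b_1,b_2,c)$ as a finite convex combination of generators, with weights $\alpha_j$, parameters $\beta_j$ and types $\tau_j$. Divide $m$ coordinates into segments of lengths $m_j=\alpha_jm+O(1)$. Let $\mathcal B\subseteq\mathbb F_2^m$ consist of the vectors whose weight on each segment $j$ is at most $\beta_jm_j$. Then $\log|\mathcal B|=m(1-c)+o(m)$.

There is a subspace $\mathcal L$ with $\mathcal L+\mathcal B=\mathbb F_2^m$ and $\dim\mathcal L\le mc+o(m)$. To see this, note that adjoining a uniform random vector to a subspace squares the uncovered fraction in expectation. After $d$ suitable choices, that fraction is at most $(1-2^{-m}|\mathcal B|)^{2^d}$. This is below $2^{-m}$ once $d\ge m-\log|\mathcal B|+\log m$.

Choose a representative in $\mathcal B$ for each coset of $\mathcal L$. Decompose $\mathcal L=\mathcal L_0\oplus\mathcal L_1\oplus\mathcal L_2$ with $\dim\mathcal L_0\le mc_0$ and $\dim\mathcal L_t\le mc_t+o(m)$. A uniform vector $\tilde{\mathbf W}$ has a unique expression
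$$\tilde{\mathbf W}=\mathbf L_0+\mathbf L_1+\mathbf L_2+\mathbf E,$$
where $\mathbf L_k\in\mathcal L_k$ and $\mathbf E$ is a representative. The four terms are independent, and each is uniform on its range. Write $\mathbf E=\mathbf E_1+\mathbf E_2$, with $\mathbf E_t$ supported on the segments of type $t$.

*Step 2: the interfered slots.* Apply Lemma A.1 with $\varphi(\tilde{\mathbf W})=\mathbf L_0+\mathbf L_1+\mathbf E_1$. The link inputs become
$$\mathbf X_1=\mathbf u_1+\mathbf L_0+\mathbf L_1+\mathbf E_1,\qquad\mathbf X_2=\mathbf u_2+\mathbf L_2+\mathbf E_2.\tag{15}$$
For uniform $\mathbf U_t$,
$$\begin{aligned}I(\mathbf U_t;\mathbf Y_t|\mathbf L_0)&=mC_t-I(\mathbf X_t;\mathbf Y_t|\mathbf U_t,\mathbf L_0)\\&\ge mC_t-H(\mathbf L_t)-\sum_{i=1}^mf_t\big(\Pr[E_{ti}=1]\big)\\&\ge mC_t-\dim\mathcal L_t-\sum_{j:\tau_j=t}m_jf_t(\beta_j)\\&\ge m(b_t-c_t)-o(m).\end{aligned}\tag{16}$$
The third line uses that $f_t$ is concave, and nondecreasing on $[0,1/2]$. For $t=2$ the conditioning on $\mathbf L_0$ has no effect, by (15). So only receiver 1 needs to learn $\mathbf L_0$.

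*Step 3: the full code.* Fix $\delta\in(0,1)$. Use the first $km$ interfered slots and the first $n'$ clean slots, where
$$k=\lfloor(1-\delta)\theta N/m\rfloor,\qquad n'=\lfloor(1-\delta/2)\bar\theta N\rfloor.$$
Send zeros in the other slots. If there are too few slots of either kind, send zeros throughout. This event is independent of the messages and has vanishing probability. Below we condition on a pattern $\mathbf s$ with enough slots.

Across the $k$ blocks, use ordinary codes for the memoryless channels $\mathbf u_1\to(\mathbf Y_1,\mathbf L_0)$ and $\mathbf u_2\to\mathbf Y_2$. They carry messages $M_1'$ and $M_2$ at rates just below (16), or at rate zero if that bound is not positive.

The $k$ vectors $\mathbf L_0$ form a uniform index $D$ of at most $(1-\delta)\bar\theta\rho N$ bits. For large $N$ this is at most $\lfloor(1-\delta/2)\rho n'\rfloor$ bits. If $\theta=1$, then $D$ is constant and nothing is sent in clean slots.

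*Perfect secrecy* ($\sigma=0$, $\rho=C_1$). Set $M_1=M_1'$, and send $D$ over the clean slots with an ordinary code for $P_1$. Receiver 1 decodes $D$ and then $M_1$. The encoder is deterministic, and the clean inputs are functions of the vectors $\tilde{\mathbf W}$. By Lemma A.1, the law of everything that receiver $t$ sees depends only on $m_t$.

*Weak secrecy* ($\sigma=C_1-C_2$, $\rho=C_2$). Set $M_1=(M_1',M_1'')$, where $M_1''$ has $\lfloor n'\sigma\rfloor$ bits. Pad $D$ with fresh random bits to obtain a uniform index $D'$ of $\lfloor(1-\delta/2)C_2n'\rfloor$ bits.

In the clean slots, use a codebook indexed by $(M_1'',D')$. Its total rate is below $C_1$, and its rate for each fixed $M_1''$ is below $C_2$. Random coding with uniform inputs therefore gives a codebook for which $\mathbf Z_1$ determines both indices and $(\mathbf Z_2,M_1'')$ determines $D'$, each with vanishing error probability. By Fano's inequality,
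$$I(M_1'';\mathbf Z_2)=I(M_1'',D';\mathbf Z_2)-I(D';\mathbf Z_2|M_1'')\le n'C_2-H(D')+o(N)\le\delta N+o(N).$$
By (15), $(M_1'',D',\mathbf Z_2)$ is independent of $(M_1',\mathbf Y_2)$, and $\mathbf Y_2$ is independent of $M_1'$. The display therefore bounds the entire leakage of $M_1$. The message $M_2$ is perfectly hidden from receiver 1, as before.

In both cases, let $N\to\infty$, then $m\to\infty$ and $\delta\to0$. By (14) and (16), the limiting rates are at least $(R_1,R_2)$. ∎

## Appendix D

*Proof of Corollary 3.3.* The three regions agree by Theorem 3.1(a). For $\theta=1$, the inequalities (3) describe the pairs dominated by a point of the segment from $(b_1-c,b_2)$ to $(b_1,b_2-c)$. These endpoints are linear in the triple, so it suffices to examine the generators.

Put $x=1-h(\beta)$ and $g_t=C_t-f_t(\beta)$. The number $g_t$ is the mutual information for a uniform input across a binary symmetric channel of crossover probability $\beta$ followed by $P_t$. Data processing gives $g_t\le x$. There are four endpoints:

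- $(C_1-x,g_2)$ traces the stated curve, which includes $(C_1,0)$.
- $(C_1,g_2-x)$ is dominated by $(C_1,0)$.
- $(g_1-x,C_2)$ is dominated by $(0,C_2)$, with equality at $\beta=1/2$.
- $(g_1,C_2-x)$ is dominated by $a(C_1,0)+(1-a)(0,C_2)$ with $a=g_1/C_1$, because $x\ge aC_1\ge aC_2$.

This proves the first claim.

For binary symmetric links we use the series
$$1-h\Big(\frac{1-z}2\Big)=\frac1{\ln2}\sum_{k\ge1}\frac{z^{2k}}{2k(2k-1)}.\tag{17}$$
It shows that $\sup_{\beta<1/2}g_2/x=(1-2p_2)^2$. The curve stays on or below the time-division line exactly when this supremum is at most $C_2/C_1$.

It also follows that the whole region satisfies $R_2\le\kappa(C_1-R_1)$, where $\kappa=\max\{(1-2p_2)^2,\,C_2/C_1\}$. Along the interference-free boundary in Note 3.5, the ratio $R_2/(C_1-R_1)$ tends to $(1-2p_2)^2/(1-2p_1)^2$ as $\beta\to1/2$. When $0<p_1<p_2$, this limit exceeds $(1-2p_2)^2$. It also exceeds $C_2/C_1$, because (17) divided by $z^2$ is strictly increasing. The inclusion is therefore strict. ∎

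*Proof of Proposition 3.4.* Since $b_t\le C_t$, Theorem 3.2 places $\mathfrak C_{\rm w}$ inside the rectangle $[0,C_1-\bar\theta C_2]\times[0,\theta C_2]$.

Let $B$ be a fair bit independent of the state. In (5), choosing $V_1=X=B$ with $V_2$ constant gives the pair $(C_1-\bar\theta C_2,0)$. Choosing $V_2=B$ and $X=S(B+W)$ with $V_1$ constant gives $(0,\theta C_2)$. Let a fair coin $U$, appended to both auxiliaries, select between these choices. This gives the rectangle scaled by $1/2$, so $\mathfrak C_{\rm w}\subseteq2\,\mathfrak R_{\rm in}$.

For the erasure links, take the generator $(C,C,1)$. Since $\theta\le\bar\theta C$, the sum constraint in (3) is redundant. Both capacity regions therefore equal $[0,\theta C]^2$.

It remains to bound the sum-rate expression in (5). Fix $U=u$ and call the resulting expression $\Sigma$. Let $\Sigma_s$ be the same expression conditioned also on $S=s$. The variable $S$ is part of both outputs and of $\Lambda$, and
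$$I(V_1;V_2)+I(V_1,V_2;S)=I(V_1;S)+I(V_2;S)+I(V_1;V_2|S).$$
Expanding each term by the chain rule and dropping the terms $-I(V_t;S|V_{3-t})$ gives $\Sigma\le\bar\theta\Sigma_0+\theta\Sigma_1$.

When $S=0$, both links are the same erasure channel $X\to Y$. Its erasure probability is at least $1/2$, so $I(V_1;V_2|Y)\ge\frac12I(V_1;V_2)$. Also,
$$I(V_t;Y)-I(V_t;Y|V_{3-t})=I(V_1;V_2)-I(V_1;V_2|Y).$$
Hence $\Sigma_0=I(V_1;V_2)-2I(V_1;V_2|Y)\le0$.

When $S=1$, dropping the two leakage terms gives
$$\begin{aligned}\Sigma_1&\le I(V_2;Y_2)-I(V_2;W)+I(V_1;Y_1)-I(V_1;V_2,W)\\&\le I(V_2;Y_2|W)+I(V_1;Y_1|V_2,W)\\&=C\,I(V_1,V_2;X|W)\le C.\end{aligned}$$
Thus $\Sigma\le\theta C$ for every $u$. ∎
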